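# GENERIC WELL-POSEDNESS OF PSEUDOMONOTONE VARIATIONAL INEQUALITIES ON CONVEX BODIES IN SUPERREFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Tikhonov regularization can destroy pseudomonotonicity. We construct a regularization that preserves it. On a bounded closed convex set with nonempty interior in a superreflexive space, every uniformly continuous pseudomonotone operator is a uniform limit of uniformly pseudomonotone operators. In a Hilbert space these can be taken strongly pseudomonotone. Hence, for a generic operator of this class, the variational inequality over every nonempty closed convex subset is strongly $\alpha$-well-posed for all $\alpha\ge0$. Up to closure, this is the largest class of uniformly continuous quasimonotone operators in which well-posed problems are dense. In finite dimensions, with a compact metric parameter space and continuously varying constraints, we also obtain generic well-posedness of parametric pseudomonotone variational inequalities and of the optimization problems that they constrain.

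*Key words and phrases:* Variational Inequalities, Pseudomonotonicity, Quasimonotonicity, Well-Posedness, Regularization, Baire Category.

2020 *Mathematics Subject Classification.* 49J40, 49K40, 47H05, 54E52.

## 1. INTRODUCTION

Let $E$ be a real reflexive Banach space, $K\subseteq E$ a nonempty closed convex set and $A:K\to E^*$ an operator. A solution of the Variational Inequality $(VI)$ with data $(A,K)$ is a point $u\in K$ satisfying

$$\langle Au,u-v\rangle\le0\quad\forall v\in K.$$

When the data $(A(x,\cdot),H(x))$ depend on a parameter $x\in X$, we write $(VI)(x)$ for the problem and $T(x)$ for its solution set. Optimizing over the parameter gives

$$\text{(OPVIC)}\qquad\inf_{x\in X}\ \inf_{u\in T(x)}f(x,u).$$

Del Prete, Lignola and Morgan [5] studied the $\alpha$-well-posedness of these problems. This property asks for a unique solution that attracts all sequences which are approximate solutions in the sense of Fukushima's gap function [9]. Their sufficient conditions on the operator involve monotonicity or strong monotonicity.

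For monotone operators such conditions can be reached by a small perturbation, because in a Hilbert space $A+tI$ is strongly monotone for every $t>0$. This kind of density underlies the theorems saying that most monotone problems have a unique solution (see [18] and its references).

Solutions exist for the much larger class of pseudomonotone operators, as recalled in [5]. Strongly pseudomonotone problems are known to have unique solutions, stability properties, error bounds and convergent projection methods [13], [14]. We ask whether an arbitrary pseudomonotone problem is close to a well-posed pseudomonotone one.

The usual perturbations leave the class. If $A+p$ is pseudomonotone for all $p\in E^*$, then $A$ is monotone [1]. Tikhonov's method was investigated in [17] and [16], following a question in [8]. It retains convergence properties, but $A+tI$ need not be pseudomonotone and uniqueness can fail. For instance, on $[-2,0]$ let

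$$Au=0\ \text{ for }u\le-1,\qquad Au=(u+1)\Big(2+\sin\frac1{u+1}\Big)\ \text{ for }u>-1.$$

This operator is continuous and pseudomonotone, and the number of zeros of $Au+tu$ with $0.4t\le u+1\le0.9t$ tends to infinity as $t\to0$.

We answer the question with a different regularization. Let $E$ be superreflexive and let $D\subseteq E$ be a *convex body*, that is, a bounded closed convex set with nonempty interior. For uniformly continuous operators on $D$, with the uniform distance, we prove the following.

- Every pseudomonotone operator is a limit of uniformly pseudomonotone operators, which are strongly pseudomonotone if $E$ is a Hilbert space (Theorem 3.1).
- For a generic pseudomonotone operator, the problems over all nonempty closed convex sets $K\subseteq D$ are strongly $\alpha$-well-posed for all $\alpha\ge0$ (Theorem 4.1).
- A family of pseudomonotone operators that is continuous in the uniform norm on a compact metric parameter space can be regularized at all parameters at once. In finite dimensions, for continuously varying constraints, this gives generic well-posedness of parametric problems and of *OPVIC* (Theorems 4.3 and 6.1).
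- A quasimonotone operator is a limit of quasimonotone operators with a well-posed problem on $D$ if and only if it is a limit of pseudomonotone operators (Theorem 5.1). Some properly quasimonotone operators in dimension three are not such limits (Example 5.1).

Our construction moves the half-spaces determined by $A$ outwards, by an amount that is a concave function of the position. Enlarging convex sets by balls is a classical device. Minimization over a ball of prescribed radius has also been used in place of the proximal step, see [10]. For transitive convex preferences, approximation theorems go back to Kannai [11] and Mas-Colell [15], and quasiconvex minimization is studied in [3]. In those settings one has a nested family of convex level sets. A pseudomonotone operator has no such family in general, and we use only comparisons between pairs of points. We know of no earlier density or genericity theorem of the above kind for the pseudomonotone class, even in $\mathbb R^k$.

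In infinite dimensions the constraint sets may have empty interior, but we need pseudomonotonicity on a convex body containing them. In finite dimensions this is no restriction (Remark 4.2).

Section 2 fixes the terminology and gives a criterion for well-posedness. The regularization is built in Section 3. Sections 4, 5 and 6 treat generic and parametric well-posedness, quasimonotone operators and *OPVIC*, respectively.

## 2. DEFINITIONS AND BACKGROUND

From now on $E\ne\{0\}$ is superreflexive. We give it an equivalent norm that is uniformly convex and uniformly smooth [6, Chapter IV]. Hilbert spaces and the spaces $L^p$, $1<p<\infty$, already have such a norm. Let $\mathbb B$ be the closed unit ball and $J$ the duality map, that is, the derivative of $\frac12\|\cdot\|^2$. The map $J$ is uniformly continuous on $\mathbb B$ and is a bijection between the unit spheres of $E$ and $E^*$.

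A *gauge* is a nondecreasing function $[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. By uniform convexity of $E$, there is a gauge $\delta$ such that

$$\tfrac12\|z'\|^2-\tfrac12\|z\|^2\ge\langle Jz,z'-z\rangle+\delta(\|z'-z\|)\quad\forall z,z'\in\mathbb B.\tag{2.1}$$

By uniform convexity of $E^*$, there is a nondecreasing function $\kappa:[0,\infty)\to[0,2]$, with $\kappa(s)\to0$ as $s\to0$, such that

$$\|Je-Je'\|\le\kappa(1-\langle Je,e'\rangle)\quad\text{whenever }\|e\|=\|e'\|=1.\tag{2.2}$$

Indeed, $\|Je+Je'\|\ge1+\langle Je,e'\rangle$. In a Hilbert space we take $\delta(s)=s^2/2$ and $\kappa(s)=\min\{2,\sqrt{2s}\}$.

We fix a convex body $D$. After a translation and a dilation,

$$r\mathbb B\subseteq D\subseteq\mathbb B\quad\text{for some }r\in(0,1].$$

Let $\mathcal C$ be the Banach space of uniformly continuous operators $A:D\to E^*$, with the supremum norm $\|A\|$. These operators are bounded because $D$ is bounded and convex. The modulus of continuity of $A$ is denoted by $\omega_A$.

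**Definition 2.1.** (See [12] and [4] for the first four notions.) An operator $A:D\to E^*$ is:

- *quasimonotone* if $\langle Au,v-u\rangle>0$ implies $\langle Av,v-u\rangle\ge0$;
- *properly quasimonotone* if $\min_j\langle Au_j,w-u_j\rangle\le0$ whenever $u_1,\dots,u_m\in D$ and $w\in\operatorname{conv}\{u_1,\dots,u_m\}$;
- *pseudomonotone* if $\langle Au,v-u\rangle\ge0$ implies $\langle Av,v-u\rangle\ge0$;
- *strongly pseudomonotone* with modulus $b>0$ if $\langle Au,v-u\rangle\ge0$ implies $\langle Av,v-u\rangle\ge b\|u-v\|^2$;
- *uniformly pseudomonotone* with gauge $\beta$ if

$$\max\{\langle Au,u-v\rangle,\ \langle Av,v-u\rangle\}\ge\beta(\|u-v\|)\quad\forall u,v\in D.\tag{2.3}$$

Condition (2.3) implies pseudomonotonicity. For $\beta(s)=bs^2$ it implies strong pseudomonotonicity with modulus $b$. We write $\mathcal U\subseteq\mathcal P\subseteq\mathcal Q$ for the sets of uniformly pseudomonotone, pseudomonotone and quasimonotone elements of $\mathcal C$.

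We use the following case of the existence theorem of Aussel and Hadjisavvas.

**Proposition 2.1.** [2] *If $K$ is nonempty, convex and weakly compact, and $A:K\to E^*$ is continuous and quasimonotone, then the problem with data $(A,K)$ has a solution.*

If $A$ is pseudomonotone, each solution $u$ satisfies Minty's inequality

$$\langle Aw,u-w\rangle\le0\quad\forall w\in K.\tag{2.4}$$

Let $X$ be a metric space. Our assumption on the constraints is sequential Mosco continuity:

**(H)** Each $H(x)$ is a nonempty closed convex subset of $D$. If $x_n\to x$, then every point of $H(x)$ is the strong limit of a sequence $w_n\in H(x_n)$, and every weak limit of a sequence $u_n\in H(x_n)$ belongs to $H(x)$.

**Definition 2.2.** [5] Let $\alpha\ge0$ and $x_n\to x$. A sequence $(u_n)_n$ is *$\alpha$-approximating* for $(VI)(x)$ if, for some positive numbers $\varepsilon_n\to0$,

$$u_n\in H(x_n),\qquad\langle A(x_n,u_n),u_n-v\rangle\le\varepsilon_n+\frac\alpha2\|u_n-v\|^2\quad\forall v\in H(x_n).\tag{2.5}$$

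The family is *parametrically strongly $\alpha$-well-posed* if each $(VI)(x)$ has exactly one solution and all such sequences converge to it in norm. When $X$ is a single point, the problem is called *strongly $\alpha$-well-posed*.

The next criterion is a variant of [5, Proposition 3.10]. Related results for strongly pseudomonotone operators are in [14].

**Proposition 2.2.** *Assume (H), and let $A:X\times D\to E^*$ satisfy:*

i) *$A$ is bounded and norm continuous in each variable separately;*

ii) *the operators $A(x,\cdot)$ are uniformly pseudomonotone with a common gauge $\beta$.*

*Then the family is parametrically strongly $\alpha$-well-posed for every $\alpha\ge0$.*

*Proof.* The problem $(VI)(x)$ has a solution $u$ by Proposition 2.1, and only one by (2.3). Let $x_n\to x$ and let $(u_n)_n$ satisfy (2.5). Testing (2.5) at $u_n+s(v-u_n)$, with $0<s\le1$, gives

$$\sup_{v\in H(x_n)}\langle A(x_n,u_n),u_n-v\rangle\le\frac{\varepsilon_n}s+2\alpha s.$$

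So this supremum tends to $0$. Choosing $w_n\in H(x_n)$ with $w_n\to u$, and using the boundedness of $A$, we get

$$\limsup_n\,\langle A(x_n,u_n),u_n-u\rangle\le0.$$

Every subsequence of $(u_n)_n$ has a further subsequence converging weakly to a point of $H(x)$. Since $A(x_n,u)\to A(x,u)$ in norm and $u$ solves $(VI)(x)$, we also get

$$\limsup_n\,\langle A(x_n,u),u-u_n\rangle\le0.$$

Now (2.3) yields $\beta(\|u_n-u\|)\to0$, so $u_n\to u$. □

## 3. A REGULARIZATION OF PSEUDOMONOTONE OPERATORS

This section proves our main result.

**Theorem 3.1.** *For $0<t\le r/4$ there is a map $R_t:\mathcal P\to\mathcal U$ such that, for every $A\in\mathcal P$:*

i) *$R_tA$ is uniformly pseudomonotone with gauge $\beta(s)=t^2\delta(s/2)$;*

ii) *$\|R_tA-A\|\le3\,\omega_A(2t/r)+\|A\|\,\kappa(t^2)+(\|A\|+4)\,t$;*

iii) *$R_tA$ has a modulus of continuity that depends on $A$ only through upper bounds for $\|A\|$ and $\omega_A$;*

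iv) *if $A_k\in\mathcal P$ and $\|A_k-A\|\to0$, then $(R_tA_k)(u)\to(R_tA)(u)$ in norm for every $u\in D$.*

Fix $t$ and $A\in\mathcal P$. Let $S$ be the nonempty solution set for the data $(A,D)$, and put

$$G(u)=\sup_{w\in D}\langle Aw,u-w\rangle,\qquad C=\{u\in D:G(u)\le t^4\}.$$

The dual gap function $G$ is convex and continuous, and $G\le0$ on $S$ by (2.4). Thus $C$ is closed and convex and contains $S$. We work with $C$ because, unlike $S$, it depends continuously on $A$.

For $u\in D$ let

$$L(u)=\{w\in D:\langle Au,w-u\rangle\le0\}.$$

Pseudomonotonicity gives

$$u'\in L(u)\quad\text{or}\quad u\in L(u')\qquad\forall u,u'\in D.\tag{3.1}$$

For a point $v$ and a unit vector $e$, consider the half-space

$$\Pi(v,e)=\{w\in E:\langle Je,w-v\rangle\le0\}.$$

**Definition 3.1.** A pair $(v,e)$, with $v\in D$ and $\|e\|=1$, is *admissible* if $C\subseteq\Pi(v,e)$ and one of the following holds:

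a) $v\in C$;

b) there is $u\in D\setminus S$ such that $v\in\operatorname{conv}(C\cup\{u\})$ and $L(u)\subseteq\Pi(v,e)$.

In case b) we call $u$ a *base point* of the pair.

**Lemma 3.2.** *If $(v,e)$ and $(v',e')$ are admissible, then $v'\in\Pi(v,e)$ or $v\in\Pi(v',e')$.*

*Proof.* Both half-spaces contain $C$, which settles the case where $v$ or $v'$ lies in $C$. Otherwise take base points $u$ and $u'$. By (3.1) we may assume $u'\in L(u)$. Then $\Pi(v,e)$ contains $u'$ and $C$, hence also $v'$. □

Let $d(z)=\operatorname{dist}(z,C)$ and let $P$ be the metric projection onto $C$. If $z\notin C$ and $z=Pz+d(z)e$, the optimality condition for the projection reads $C\subseteq\Pi(Pz,e)$. So $(Pz,e)$ is admissible.

The next lemma plays the role that the resolvent has for monotone operators.

**Lemma 3.3.** *If $z\in D$ and $0<\rho\le d(z)$, there is exactly one admissible pair $(v,e)$ with $z=v+\rho e$.*

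*Proof.* Given two such pairs, Lemma 3.2 allows us to assume

$$0\ge\langle Je,v'-v\rangle=\rho\,(1-\langle Je,e'\rangle).$$

Hence $e=e'$, which proves uniqueness.

If $\rho=d(z)$, take $v=Pz$. Suppose now that $\rho<d(z)$. Put $Y=z+\rho\mathbb B$ and

$$Q=\{(1+s)y-sc:\ y\in Y,\ c\in C,\ s\ge0\}.$$

The set $Q$ is convex and contains $Y$. It is disjoint from $C$, since $(1+s)y-sc\in C$ would imply $y\in C$. It is also closed. Indeed, $\|y-c\|\ge d(z)-\rho>0$, so the parameters $s$ stay bounded along a convergent sequence in $Q$, and $Y$ and $C$ are weakly compact.

The set $Q\cap D$ contains $z$, so the problem with data $(A,Q\cap D)$ has a solution $u$. Since $u\notin C$, we have $u\notin S$. Therefore the convex set

$$\{w\in D:\langle Au,w-u\rangle<0\}$$

is nonempty, and its closure is $L(u)$. By the choice of $u$ this set is disjoint from $Q$, and $Q$ has interior points. Separating the two sets, and noting that $u\in L(u)\cap Q$, we find a unit vector $e$ with

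$$\langle Je,w\rangle\le\langle Je,u\rangle\le\langle Je,q\rangle\quad\forall w\in L(u),\ \forall q\in Q.\tag{3.2}$$

Letting $s\to\infty$ in the definition of $Q$, we deduce

$$\langle Je,y-c\rangle\ge0\quad\forall y\in Y,\ \forall c\in C.\tag{3.3}$$

Write $u=v+s(v-c)$ with $v\in Y$, $c\in C$ and $s\ge0$. By (3.3) and (3.2),

$$\langle Je,v\rangle\le\langle Je,u\rangle\le\langle Je,y\rangle\quad\forall y\in Y.$$

Thus $v$ minimizes $Je$ on $Y$, which means $v=z-\rho e$. Taking $y=v$ gives $\langle Je,v\rangle=\langle Je,u\rangle$. Now (3.2) and (3.3) show that $L(u)\cup C\subseteq\Pi(v,e)$. Finally, $v=(u+sc)/(1+s)$, so $(v,e)$ is admissible with base point $u$. □

Near $C$ we use an explicit operator. Put $N_C(z)=0$ for $z\in C$, and

$$N_C(z)=\min\{1,d(z)/t\}\,Je\quad\text{for }z=Pz+d(z)e\notin C.$$

We write $\operatorname{haus}$ for the Hausdorff distance.

**Lemma 3.4.** *The operator $N_C$ is monotone. If $C'\subseteq D$ is another nonempty closed convex set and $s=\|z-z'\|+\operatorname{haus}(C,C')$, then*

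$$\|N_C(z)-N_{C'}(z')\|\le\frac st+\max\Big\{\frac{2\sqrt s}t,\ \kappa(2\sqrt s)\Big\}.$$

*Proof.* For $z\notin C$, the functional $Je$ is a subgradient of $d$ at $z$. Hence $N_C$ is a selection of the subdifferential of the convex function

$$z\mapsto\int_0^{d(z)}\min\{1,\tau/t\}\,d\tau,$$

so it is monotone.

Write $d=\operatorname{dist}(z,C)$ and $d'=\operatorname{dist}(z',C')$. Then $|d-d'|\le s$, which gives the estimate if $dd'=0$. Otherwise write $z=v+de$ and $z'=v'+d'e'$, where $v$ and $v'$ are the projections onto $C$ and $C'$. Since $C\subseteq\Pi(v,e)$,

$$\operatorname{haus}(C,C')\ge\langle Je,v'-v\rangle=\langle Je,z'-z\rangle+d-d'+d'(1-\langle Je,e'\rangle).$$

So $d'(1-\langle Je,e'\rangle)\le2s$, and (2.2) gives

$$\|N_C(z)-N_{C'}(z')\|\le\frac st+\min\{1,d'/t\}\,\kappa(2s/d').\tag{3.4}$$

The estimate follows by considering separately $d'\le\sqrt s$ and $d'>\sqrt s$. □

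We now let the radius depend on the point:

$$\rho(z)=t\big(2-\tfrac12\|z\|^2\big),\qquad z\in D.$$

This function is $t$-Lipschitz and takes values in $[3t/2,2t]$. Call $z\in D$ *outer* if $d(z)\ge\rho(z)$ and *inner* if $d(z)\le\rho(z)$. Define

$$N(z)=\begin{cases}Je&\text{if $z$ is outer and $(z-\rho(z)e,\,e)$ is admissible},\\ N_C(z)&\text{if $z$ is inner}.\end{cases}$$

By Lemma 3.3 the first formula is meaningful, and the two agree when $d(z)=\rho(z)$. Clearly $\|N(z)\|\le1$. The regularized operator is

$$(R_tA)(u)=\big(\|Az\|+t\big)\big(N(z)+tJz\big),\qquad z=\lambda u,\quad\lambda=1-\frac{2t}r.\tag{3.5}$$

**Lemma 3.5.** *The operator $N+tJ$ is uniformly pseudomonotone on $D$ with gauge $t\delta$. The operator $N$ is uniformly continuous, with a modulus independent of $A$.*

*Proof.* Put

$$\phi(z,z')=\langle N(z),z'-z\rangle+\rho(z)-\rho(z').$$

By (2.1),

$$\phi(z,z')\ge\langle N(z)+tJz,z'-z\rangle+t\,\delta(\|z-z'\|).$$

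For the first assertion it is therefore enough to show that $\phi(z,z')\le0$ or $\phi(z',z)\le0$.

*Both points are outer.* Let $(v,e)$ and $(v',e')$ be their admissible pairs. By Lemma 3.2 we may assume

$$0\ge\langle Je,v'-v\rangle=\phi(z,z')+\rho(z')(1-\langle Je,e'\rangle).\tag{3.6}$$

The last term is nonnegative, so $\phi(z,z')\le0$.

*The point $z$ is outer and $z'$ is inner.* Since $Pz'\in C\subseteq\Pi(v,e)$,

$$\langle Je,z'-z\rangle+\rho(z)=\langle Je,z'-v\rangle\le\langle Je,z'-Pz'\rangle\le d(z')\le\rho(z').$$

Again $\phi(z,z')\le0$.

*Both points are inner.* The monotonicity of $N_C$ gives $\phi(z,z')+\phi(z',z)\le0$.

We turn to continuity. Since $|\phi(z,z')|\le2\|z-z'\|$, (3.6) and (2.2) show that two outer points satisfy

$$\|N(z)-N(z')\|\le\kappa(2\|z-z'\|/t).\tag{3.7}$$

Two inner points are covered by Lemma 3.4 with $C'=C$. A segment from an inner point to an outer point contains a point that is both inner and outer, and adding the two estimates covers this last case. □

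**Lemma 3.6.** *If $z+2t\mathbb B\subseteq D$, then*

$$\big\|\,\|Az\|\,N(z)-Az\big\|\le2\,\omega_A(2t)+2t+\|A\|\,\kappa(t^2).$$

*Proof.* Write $\rho=\rho(z)$. Let $u$ solve the problem with data $(A,z+\rho\mathbb B)$, and put $\mu=\|Au\|$. Since $\|Au-Az\|\le\omega_A(2t)$, it suffices to prove

$$\|\mu N(z)-Au\|\le2t+\|A\|\,\kappa(t^2).$$

This is clear if $\mu<t$, so assume $\mu\ge t$. The point $u$ minimizes the functional $Au$ on the ball. Hence $u=z-\rho e$ and $Au=\mu Je$ for a unit vector $e$. The definition of $C$ gives

$$\langle Je,c-u\rangle\le t^4/\mu\le t^3\quad\forall c\in C.\tag{3.8}$$

It remains to show that $\|N(z)-Je\|\le\kappa(t^2)$.

Suppose that $z$ is outer, with admissible pair $(v',e')$. We claim that

$$\langle Je,v'-u\rangle\le t^3\quad\text{or}\quad\langle Je',u-v'\rangle\le0.$$

By (3.8), the first inequality holds if $v'\in C$, and also if the pair has a base point $u'\in L(u)$. In the remaining case, (3.1) gives $u\in L(u')\subseteq\Pi(v',e')$, which is the second inequality. Since $v'-u=\rho(e-e')$ and $\rho\ge t$, one of the numbers $1-\langle Je,e'\rangle$ and $1-\langle Je',e\rangle$ is at most $t^2$. We conclude by (2.2).

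Suppose that $z$ is inner, and write $z=Pz+d(z)e'$ with $\|e'\|=1$. Taking $c=Pz$ in (3.8) gives

$$(\rho-d(z))+d(z)(1-\langle Je,e'\rangle)\le t^3.$$

Both terms are nonnegative. Hence $d(z)\ge3t/2-t^3\ge t$, so $N(z)=Je'$ and $1-\langle Je,e'\rangle\le t^2$. We again conclude by (2.2). □

**Lemma 3.7.** *Let $A_k\in\mathcal P$ with $\|A_k-A\|\to0$, and let $N_k$ be constructed from $A_k$. Then $N_k(z)\to N(z)$ in norm for every $z\in D$.*

*Proof.* We attach the index $k$ to all objects built from $A_k$. Put $\gamma_k=2\|A_k-A\|$, so that $|G_k-G|\le\gamma_k$ on $D$. If $c\in C$ and $y\in S_k$, the convexity of $G_k$ gives

$$\frac{t^4c+\gamma_ky}{t^4+\gamma_k}\in C_k.$$

The same argument applies with $A$ and $A_k$ exchanged. Therefore

$$h_k:=\operatorname{haus}(C,C_k)\le2\gamma_k/t^4\to0.$$

Consequently, for each large $k$, the point $z$ is inner for both $A$ and $A_k$, or outer for both. Lemma 3.4 handles the indices of the first kind.

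For indices of the second kind, let $(v,e)$ and $(v_k,e_k)$ be the admissible pairs of $z$. Since $v_k-v=\rho(z)(e-e_k)$, by (2.2) it suffices to prove

$$\min\{\langle Je,v_k-v\rangle,\ \langle Je_k,v-v_k\rangle\}\to0.\tag{3.9}$$

Both entries are nonnegative. If $v_k\in C_k$, the first is at most $h_k$. If $v\in C$, the second is at most $h_k$.

Otherwise take base points $u$ and $u_k$, with $u$ independent of $k$, and apply (3.1) to $A_k$. If $u\in L_k(u_k)$, then $\Pi(v_k,e_k)$ contains $u$ and $C_k$. As $v\in\operatorname{conv}(C\cup\{u\})$, the second entry is at most $h_k$.

If $u_k\in L_k(u)$, then $\langle Au,u_k-u\rangle\le\gamma_k$. Because $u\notin S$, we can fix $w\in D$ with $\langle Au,w-u\rangle=-b<0$. The point

$$\frac{bu_k+\gamma_kw}{b+\gamma_k}$$

belongs to $L(u)\subseteq\Pi(v,e)$ and lies within $2\gamma_k/b$ of $u_k$. As $v_k\in\operatorname{conv}(C_k\cup\{u_k\})$, the first entry is at most $h_k+2\gamma_k/b$. This proves (3.9). □

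*Proof of Theorem 3.1.* Define $R_tA$ by (3.5). The scalar factor there is at least $t$, and $1/2\le\lambda<1$. So Lemma 3.5 gives i). Together with the uniform continuity of $J$, it also gives iii). Lemma 3.7 gives iv).

For ii), note that $z=\lambda u$ satisfies $\|z-u\|\le2t/r$ and

$$z+2t\mathbb B=\lambda u+(1-\lambda)r\mathbb B\subseteq D.$$

Moreover,

$$\|(R_tA)(u)-Au\|\le\big\|\,\|Az\|N(z)-Az\big\|+t+(\|A\|+t)\,t+\omega_A(2t/r).$$

Lemma 3.6 now gives ii). □

**Corollary 3.8.** *Let $E$ be a Hilbert space and $A\in\mathcal P$. Then $R_tA$ is strongly pseudomonotone with modulus $t^2/8$ and converges uniformly to $A$ as $t\to0$. If $A$ is Lipschitz, then $\|R_tA-A\|=O(t)$ and $R_tA$ is Hölder continuous of order $1/2$.*

*Proof.* Use $\delta(s)=s^2/2$ and $\kappa(s)\le\sqrt{2s}$ in Theorem 3.1, (3.4) and (3.7). The last term in (3.4) is then at most $2\sqrt{s/t}$. □

**Remark 3.9.** We do not know whether the approximating operators can always be chosen Lipschitz. Also, $R_tA$ is defined through a set of approximate solutions, so Theorem 3.1 does not by itself provide a numerical method.

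## 4. GENERIC AND PARAMETRIC $\alpha$-WELL-POSEDNESS

We first consider a single operator. One generic set of operators serves for all constraint sets and all values of $\alpha$.

**Theorem 4.1.** *The space $\mathcal P$ is a Baire space, and $\mathcal U$ is a dense $G_\delta$ subset of $\mathcal P$ and of its closure $\overline{\mathcal P}$ in $\mathcal C$. For every $A\in\mathcal U$ and every $\alpha\ge0$:*

i) *the problem with data $(A,K)$ is strongly $\alpha$-well-posed for every nonempty closed convex $K\subseteq D$;*

ii) *the family with data $(A,H(x))$ is parametrically strongly $\alpha$-well-posed for every $H$ satisfying (H).*

*Proof.* For $0<s\le r$ put

$$m_s(A)=\inf_{u,v\in D,\ \|u-v\|\ge s}\max\{\langle Au,u-v\rangle,\ \langle Av,v-u\rangle\}.\tag{4.1}$$

The function $m_s$ is $2$-Lipschitz on $\mathcal C$, and

$$\mathcal U=\bigcap_{k\ge1}\{A\in\mathcal C:m_{r/k}(A)>0\}.$$

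So $\mathcal U$ is a $G_\delta$ subset of a Banach space, and is therefore completely metrizable. By Theorem 3.1 it is dense in $\mathcal P$. A space with a dense Baire subspace is itself a Baire space. Assertions i) and ii) follow from Proposition 2.2. □

**Remark 4.2.** In $\mathbb R^k$ the density and genericity results hold on every compact convex set $D$ with more than one point. One works in the affine hull of $D$ and leaves unchanged the component of $A$ normal to it, which enters none of the definitions of Section 2.

Now let $X$ be a compact metric space. Denote by $\mathcal P(X)$ the set of families $A:X\times D\to E^*$ for which $x\mapsto A(x,\cdot)$ is a continuous map from $X$ to $\mathcal P$. We give it the uniform distance on $X\times D$. In finite dimensions these are exactly the jointly continuous families of pseudomonotone operators. Let $\mathcal U(X)$ consist of the families in $\mathcal P(X)$ that satisfy (2.3) with a gauge independent of $x$.

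**Theorem 4.3.** *Let $X$ be a compact metric space.*

i) *For $A\in\mathcal P(X)$, the families $A_t(x,\cdot)=R_t(A(x,\cdot))$ are jointly continuous, satisfy i) and ii) of Proposition 2.2, and converge to $A$ uniformly on $X\times D$ as $t\to0$.*

ii) *If $E$ is finite dimensional, then $\mathcal P(X)$ is a Baire space and $\mathcal U(X)$ is a dense $G_\delta$ subset of it.*

*Each $A_t$, and each element of $\mathcal U(X)$, defines a parametrically strongly $\alpha$-well-posed family for every $H$ satisfying (H) and every $\alpha\ge0$.*

*Proof.* The operators $A(x,\cdot)$ form a compact subset of $\mathcal C$. They therefore have a common bound and a common modulus of continuity. Parts i) and ii) of Theorem 3.1 give a common gauge, boundedness and uniform convergence. Parts iii) and iv) give equicontinuity in $u$ and continuity in $x$, hence joint continuity. This proves i).

In finite dimensions $X\times D$ is compact, so $A_t\in\mathcal U(X)$. Thus $\mathcal U(X)$ is dense. Taking the infimum in (4.1) also over $x\in X$ shows that it is a $G_\delta$ subset of the Banach space of continuous maps $X\to\mathcal C$. We obtain ii) as in Theorem 4.1. The last assertion follows from Proposition 2.2. □

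In [5] continuity in $x$ is required only for each fixed $u$. For bounded families of continuous monotone operators in a Hilbert space, this is enough to make $A+tI$ parametrically well-posed, by Proposition 2.2. For pseudomonotone families in infinite dimensions it does not guarantee that any nearby pseudomonotone family is well-posed.

**Example 4.1.** Let $E=\ell^2$, with orthonormal basis $(e_k)_k$. Take $H(x)=D=\mathbb B$, $X=\{0\}\cup\{1/k:k\ge1\}$ and $a_k=e_k/2$. Define

$$A(0,u)=0,\qquad A(1/k,u)=\Big(\frac1k+\big(\tfrac14-\|u-a_k\|\big)^+\Big)(u-a_k).$$

Multiplication by a positive function preserves pseudomonotonicity, so these operators are pseudomonotone. They have a common bound and a common Lipschitz constant. For each $u$ we have $\liminf_k\|u-a_k\|\ge1/2$, hence $A(1/k,u)\to0$.

Let $B$ be a family of continuous pseudomonotone operators at uniform distance less than $1/64$ from $A$. Let $u_k$ solve its problem at $x=1/k$. Suppose that $u_k=a_k+se$ with $\|e\|=1$ and $s>1/8$. At $w=a_k+e/8$ we have $\langle A(1/k,w),e\rangle\ge1/64$, so

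$$\langle B(1/k,w),u_k-w\rangle>0.$$

This contradicts (2.4). Hence $\|u_k-a_k\|\le1/8$, and $(u_k)_k$ has no strongly convergent subsequence. So $B$ is not parametrically strongly $\alpha$-well-posed for any $\alpha\ge0$.

## 5. QUASIMONOTONE VARIATIONAL INEQUALITIES

By Proposition 2.1, solutions exist throughout $\mathcal Q$. We now determine the part of $\mathcal Q$ that can be approximated by well-posed problems.

**Theorem 5.1.** *Let $\alpha\ge0$. For $A\in\mathcal Q$ the following are equivalent, all limits being taken in $\mathcal C$:*

i) *$A$ is a limit of quasimonotone operators whose problem on $D$ has a unique solution;*

ii) *$A$ is a limit of pseudomonotone operators;*

iii) *$A$ is a limit of uniformly pseudomonotone operators;*

iv) *$A$ is a limit of quasimonotone operators whose problem on $D$ is strongly $\alpha$-well-posed.*

*Proof.* Theorem 4.1 gives ii) $\Rightarrow$ iii) $\Rightarrow$ iv), and iv) $\Rightarrow$ i) is immediate.

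For i) $\Rightarrow$ ii), let $B\in\mathcal Q$ have a unique solution on $D$. We show that $B$ is pseudomonotone on $\operatorname{int}D$. The operators $u\mapsto B(\lambda u)$, $0<\lambda<1$, then belong to $\mathcal P$ and tend to $B$ as $\lambda\to1$, which suffices.

Suppose that $u\in D$ and $v\in\operatorname{int}D$ satisfy

$$\langle Bu,v-u\rangle\ge0,\qquad\langle Bv,u-v\rangle>0.\tag{5.1}$$

The second inequality persists for all $v'$ in a ball about $v$. By quasimonotonicity, the affine function $v'\mapsto\langle Bu,v'-u\rangle$ is nonpositive on this ball. It is nonnegative at the center, so $Bu=0$. Thus (5.1) forces $u$ to be the solution on $D$.

Put $b=\frac12\langle Bv,u-v\rangle$ and

$$K=\{w\in D:\langle Bv,w-v\rangle\le b\}.$$

Then $v\in K$ and $u\notin K$. Let $w$ solve the problem with data $(B,K)$. If $\langle Bv,w-v\rangle<b$, then $K$ and $D$ coincide near $w$, so $w$ solves the problem on $D$ by convexity. If $\langle Bv,w-v\rangle=b$, then (5.1) holds with $w$ in place of $u$, so $Bw=0$. In both cases $w$ is a second solution on $D$. Hence (5.1) is impossible. □

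Consequently, any subclass of $\mathcal Q$ in which well-posed problems on $D$ are dense is contained in $\overline{\mathcal P}$. The next example shows that the properly quasimonotone operators need not form such a subclass.

**Example 5.1.** Let $D$ be the simplex in $\mathbb R^4$ whose vertices are the coordinate vectors $a_1,\dots,a_4$. We regard it as a convex body in its three-dimensional affine hull. Let $n_1,\dots,n_4$ be the rows of the matrix

$$(c_{il})=\begin{pmatrix}0&2&-1&-3\\-1&0&6&-1\\-1&-3&0&2\\6&-1&-1&0\end{pmatrix},$$

so that $\langle n_i,a_l-a_i\rangle=c_{il}$ and $\|n_i\|<7$. Define

$$Au=\sum_{i=1}^4\big(\tfrac1{20}-\|u-a_i\|\big)^+\,n_i.$$

*The operator $A$ is properly quasimonotone.* Otherwise there is a convex combination $w=\sum_j\lambda_ju_j$, with positive weights, such that $\langle Au_j,w-u_j\rangle>0$ for all $j$. Each $u_j$ then lies within $1/20$ of a vertex. Let $I$ index the vertices that occur, and let $b_i$ be the weighted barycenter of the points near $a_i$. Then $w\in\operatorname{conv}\{b_i:i\in I\}$ and

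$$\langle n_i,w-b_i\rangle>0\quad\forall i\in I.\tag{5.2}$$

For $l\ne i$, the number $\langle n_i,b_l-b_i\rangle$ differs from $c_{il}$ by less than $14/20$. So it is positive only for $l\equiv i+1\pmod4$. By (5.2), $i\in I$ implies $i+1\in I$, and all four vertices occur. But $n_1+n_3=(-1,-1,-1,-1)$, so

$$\langle n_1,w-b_1\rangle+\langle n_3,w-b_3\rangle\le-1+\tfrac{14}{20}<0.$$

This contradicts (5.2).

*Every quasimonotone operator sufficiently close to $A$ vanishes on an open subset of $D$.* Put

$$z=\tfrac18(3,3,1,1),\qquad z'=\tfrac18(1,1,3,3).$$

We have $\langle n_i,z-a_i\rangle=1/4$ for $i=1,2$, and $\langle n_i,z'-a_i\rangle=1/4$ for $i=3,4$. Move the four vertices towards the barycenter of $D$ by the same small fraction, obtaining interior points $p_i$. By continuity, there are open balls $V_i\subseteq D$ about $p_i$, all of one radius, and neighborhoods $W$ of $z$ and $W'$ of $z'$, such that every $B$ sufficiently close to $A$ satisfies

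$$\langle Bu,w-u\rangle>0\quad\text{for }(u,w)\in\big((V_1\cup V_2)\times W\big)\cup\big((V_3\cup V_4)\times W'\big).$$

Let $V=\frac12(V_1+V_2)$ and $V'=\frac12(V_3+V_4)$. The center of $V$, the points $z$ and $z'$, and the center of $V'$ lie on a line in this order. Shrink $W$ and $W'$ so that the line through any $w\in W$ and $w'\in W'$ meets $V$ beyond $w$ and meets $V'$ beyond $w'$.

Now let such a $B$ be quasimonotone, and take $w\in W$ and $w'\in W'$. Then $\langle Bw,w-u\rangle\ge0$ for $u\in V_1\cup V_2$, hence for $u\in V$. If $Bw\ne0$, this inequality is strict because $V$ is open, and so $\langle Bw,w'-w\rangle>0$. Likewise $Bw'\ne0$ implies $\langle Bw',w-w'\rangle>0$. Quasimonotonicity forbids these two inequalities together. Hence $B$ vanishes on all of $W$ or on all of $W'$.

Zeros of $B$ are solutions, so every quasimonotone problem near $(A,D)$ has infinitely many solutions.

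## 6. GENERIC $\alpha$-WELL-POSEDNESS FOR *OPVIC*

Let $X$ be a compact metric space with distance $d_X$, and let $H$ satisfy (H). Denote by $\mathcal F$ the Banach space of bounded continuous real functions on $X\times D$, where $D$ carries the norm topology.

**Definition 6.1.** (Compare [5].) A sequence $(x_n,u_n)_n$ is *$\alpha$-approximating* for *OPVIC* if it satisfies (2.5) for some positive $\varepsilon_n\to0$ and

$$\limsup_nf(x_n,u_n)\le\inf_{x\in X}\ \inf_{u\in T(x)}f(x,u).$$

The problem is *strongly $\alpha$-well-posed* if it has exactly one solution and all these sequences converge to it in $X\times D$.

We use an upper limit where [5] has a lower limit. With a lower limit, arbitrary feasible points could be inserted into an approximating sequence.

**Theorem 6.1.** *Let $X$ be a compact metric space and assume (H).*

i) *Every pair $(A,f)\in\mathcal P(X)\times\mathcal F$ is a uniform limit of pairs $(A',f')$ for which OPVIC is strongly $\alpha$-well-posed for all $\alpha\ge0$. Here $f'\in\mathcal F$ and $A'$ is a jointly continuous family of uniformly pseudomonotone operators.*

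ii) *If $E$ is finite dimensional, the pairs for which OPVIC is strongly $\alpha$-well-posed for all $\alpha\ge0$ contain a dense $G_\delta$ subset of the Baire space $\mathcal P(X)\times\mathcal F$.*

iii) *For operators independent of $x$, the conclusion of ii) holds in $\mathcal P\times\mathcal F$ for every superreflexive $E$.*

*Proof.* Suppose first that $A$ satisfies the assumptions of Proposition 2.2, and let $u_A(x)$ be the solution of $(VI)(x)$. Exact solutions form approximating sequences, so $u_A$ is continuous. Hence so is

$$\varphi_{A,f}(x)=f(x,u_A(x)).$$

We claim that *OPVIC* is strongly $\alpha$-well-posed for all $\alpha\ge0$ whenever $\varphi_{A,f}$ has a unique minimizer $x_0$. Indeed, each subsequence of an $\alpha$-approximating sequence has a further subsequence along which $x_n$ converges to some $x$. Proposition 2.2 gives $u_n\to u_A(x)$ along it. Thus $\varphi_{A,f}(x)\le\min\varphi_{A,f}$, and $x=x_0$. The whole sequence therefore converges to $(x_0,u_A(x_0))$.

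Uniqueness of the minimizer is obtained by a standard perturbation (see [7]). If $x_0$ is any minimizer and $\eta>0$, it becomes the only one when $f$ is replaced by $f+\eta\,d_X(\cdot,x_0)$. Applying this to the families $A_t$ of Theorem 4.3 proves i).

For ii), let $(A_n,f_n)\to(A,f)$ in $\mathcal U(X)\times\mathcal F$ and let $x_n\to x$. The sequence $(u_{A_n}(x_n))_n$ is $0$-approximating for the family $A$, so it converges to $u_A(x)$. Consequently,

$$\varphi_{A_n,f_n}(x_n)\to\varphi_{A,f}(x).$$

As $X$ is compact, the pairs for which $\varphi_{A,f}$ has two minimizers at distance at least $1/k$ form a closed subset of $\mathcal U(X)\times\mathcal F$. So the pairs with a unique minimizer form a $G_\delta$ subset, which is dense by the perturbation above. By Theorem 4.3 and its proof, $\mathcal U(X)\times\mathcal F$ is a completely metrizable dense $G_\delta$ subset of $\mathcal P(X)\times\mathcal F$. This proves ii).

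The same argument, with $\mathcal U$ and Theorem 4.1, proves iii). □
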